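# A four-node criterion for the universality of pairwise kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for relational data usually build a kernel on edges from a kernel on nodes. Waegeman et al. proved that one such construction, the Kronecker product, turns universal node kernels into universal edge kernels. This article characterizes all Lipschitz constructions with that property: they are those that preserve strict positive definiteness on four nodes. Three nodes do not suffice, and no weaker modulus of continuity can replace the Lipschitz condition. The criterion extends to every class of relations defined by linear identities, to discontinuous relations, and to non-compact node spaces. For constructions that only compare the nodes of one edge with those of the other, the approximable relations are determined explicitly.

## 1 Introduction

Interactions between proteins, similarities between documents and outcomes of games are all relations between pairs of objects. To learn such a relation with a kernel method, one views the objects as nodes of a graph, chooses a kernel on nodes, and applies a formula that converts it into a kernel on edges. Familiar formulas are the Kronecker product kernel [4], the ranking kernel [9] and the metric learning pairwise kernel (MLPK) [17].

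The formula limits what can be learned. The main theorem of Waegeman et al. [18, Theorem 2.1] states that the Kronecker product loses nothing: if the node kernel is universal on a compact metric space, then so is the edge kernel. They obtain analogous results for reciprocal and symmetric relations. Later work extended the result for the Kronecker product [16] and its reciprocal version [6] to locally compact spaces.

We replace these statements about particular formulas by a necessary and sufficient condition on the formula. The contributions are as follows.

- **Arbitrary relations.** A Lipschitz formula preserves universality on all compact metric spaces if and only if it does so on four nodes (Theorem 2.2). Both the number four and the Lipschitz condition are optimal (Theorem 2.3).
- **Special relations.** The same holds for every class of relations defined by linear identities. On Polish spaces it gives approximation in mean of all bounded Borel relations in the class, including crisp ones (Theorem 3.2).
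- **Explicit closures.** For a family of formulas containing the three above, a few numbers determine exactly which relations can be approximated (Theorem 3.3).
- **Higher arity.** For sufficiently smooth formulas on $m$-tuples, $2m$ nodes suffice (Theorem 3.4).

## 2 General framework

### 2.1 Notation and basic concepts

Let $V$ be a nonempty set of nodes. An edge is a pair $e=(v,v')\in V^2$, and a relation is a function $t:V^2\to\mathbb R$. Relations with values in $[0,1]$ are obtained by rescaling, under which reciprocity corresponds to antisymmetry [18].

Kernels are real, symmetric and positive semidefinite. The reproducing kernel Hilbert space (RKHS) of $K$ is $\mathcal H(K)$. A continuous kernel on a compact metric space is *universal* if its RKHS is uniformly dense in the continuous functions. On a finite set this means that the kernel matrix is nonsingular.

A bounded continuous kernel on a Polish space has a bounded continuous feature map $\phi:V\to\ell^2$. It is *integrally strictly positive definite* (ISPD) if $\int\phi\,d\nu\ne0$ for every nonzero finite signed Borel measure $\nu$. On compact metric spaces this is equivalent to universality, by the Hahn–Banach and Riesz theorems.

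For two edges $e=(v,v')$ and $\bar e=(\bar v,\bar v')$, let $\Gamma(e,\bar e)$ be the $4\times4$ matrix of $K$ on $(v,v',\bar v,\bar v')$.

**Definition 2.1.** A *rule* is a continuous function $F$ on the positive semidefinite $4\times4$ matrices such that
$$K_F(e,\bar e)=F(\Gamma(e,\bar e))$$
is a kernel on $V^2$ for every kernel $K$ on every set $V$. It is a *cross rule*, written $F(A)$, if it depends only on the block
$$A=\begin{pmatrix}K(v,\bar v)&K(v,\bar v')\\K(v',\bar v)&K(v',\bar v')\end{pmatrix}.$$

Applied to the linear kernel on $\ell^2$, a rule gives a kernel on $\ell^2\times\ell^2$. Let $\Psi$ be its canonical feature map. Then $\Psi(\phi(v),\phi(v'))$ is a feature map of $K_F$. We call $F$ *Lipschitz* if $\Psi$ is Lipschitz on bounded sets. Every rule that is $C^2$ on a neighbourhood of its domain is Lipschitz (Section 3.3), and so is every cross rule (Lemma A.7).

### 2.2 Approximating arbitrary relations

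A strictly positive definite kernel need not be universal, so universality of a single kernel cannot be read off from nonsingularity of its finite matrices. For rules the situation is different.

**Theorem 2.2.** For a Lipschitz rule $F$, the following are equivalent.

(a) For every compact metric space $V$ and every universal kernel $K$ on $V$, the kernel $K_F$ is universal on $V^2$.

(b) For every strictly positive definite kernel $K$ on four nodes, the $16\times16$ matrix $K_F$ is nonsingular.

Proofs of the theorems are given in the appendix. For $F(A)=A_{11}A_{22}$ the matrix in (b) is $K\otimes K$, which is nonsingular, and we recover [18, Theorem 2.1]. In general $F$ need not have any product structure. It may also depend on the distance between the two ends of an edge.

The next result shows that the criterion is sharp in two respects.

**Theorem 2.3.**

(i) There is a polynomial rule that preserves strict positive definiteness on three nodes but not on four.

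(ii) Let $\theta:[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $\theta(0)=0$ and $\theta(r)/r\to\infty$ as $r\downarrow0$. There is a rule that satisfies (b) but not (a), and such that on each bounded set $\|\Psi(X)-\Psi(Y)\|\le C\,\theta(\|X-Y\|)$ for some $C$.

In particular, no Hölder exponent below one is enough.

## 3 Special relations

### 3.1 Relations defined by linear identities

Edge kernels are often designed to enforce a property of the relation. One then asks whether every relation with that property can be approximated.

**Definition 3.1.** A *linear identity* is a requirement
$$\sum_{i,j=1}^k\nu_{ij}\,t(v_i,v_j)=0\qquad\text{for all }v_1,\dots,v_k\in V,$$
with fixed real coefficients $\nu_{ij}$. The nodes need not be distinct. For a set $\Sigma$ of identities, $\mathcal C_\Sigma(V)$ is the space of relations on $V$ satisfying all of them.

Examples are symmetry, antisymmetry, $t(v,v)=0$, and $t(v,v')+t(v',v'')=t(v,v'')$.

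**Theorem 3.2.** For a Lipschitz rule $F$ and any set $\Sigma$ of linear identities, the following are equivalent.

(a) For every universal kernel $K$ on a compact metric space $V$, the uniform closure of $\mathcal H(K_F)$ is the set of continuous members of $\mathcal C_\Sigma(V)$.

(b) For every strictly positive definite kernel $K$ on a set $W$ of four nodes, $\mathcal H(K_F)=\mathcal C_\Sigma(W)$.

(c) For every bounded continuous ISPD kernel $K$ on a Polish space $V$, one has $\mathcal H(K_F)\subseteq\mathcal C_\Sigma(V)$. Moreover, for every Borel probability measure $\pi$ on $V^2$ and $1\le p<\infty$, each bounded Borel member of $\mathcal C_\Sigma(V)$ lies in the $L^p(\pi)$-closure of $\mathcal H(K_F)$.

Theorem 2.2 is the case $\Sigma=\emptyset$.

### 3.2 Relations approximated by cross rules

For a cross rule a suitable $\Sigma$ always exists and can be computed. Let $E_{ij}$ be the $2\times2$ matrix units and $J$ their sum. Put $D(A,B)=F(A+B)-F(A)-F(B)+F(0)$ and
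$$\begin{aligned}
\gamma_\pm&=D(E_{11},E_{22})\pm D(E_{12},E_{21}),\\
b_{11}&=F(J)-F(0),\\
b_{12}&=F(E_{11}+E_{21})-F(E_{12}+E_{22}),\\
b_{22}&=F(E_{11})+F(E_{22})-F(E_{12})-F(E_{21}).
\end{aligned}$$
Let $\tau=b_{12}/b_{11}$, with $\tau=0$ if $b_{11}=0$. Every relation decomposes uniquely as
$$t(v,v')=g(v)+g(v')+t_S(v,v')+t_A(v,v'),$$
where $t_S$ is symmetric with zero diagonal, $t_A$ is antisymmetric, and $g(v)=t(v,v)/2$.

**Theorem 3.3.** Let $F$ be any cross rule and let $K$ be universal on a compact metric space $V$. The uniform closure of $\mathcal H(K_F)$ consists exactly of the continuous relations satisfying the following conditions.

1. If $b_{11}=0$, then $g$ is constant. If also $F(0)=0$, then $g=0$.
2. If $\gamma_+=0$, then $t_S=0$.
3. If $\gamma_-=0$, then $t_A(v,v')+t_A(v',v'')=t_A(v,v'')$. If also $b_{22}=\tau^2b_{11}$, then $t_A(v,v')=\tau(g(v)-g(v'))$.

In particular, when $|V|\ge3$, the kernel $K_F$ is universal if and only if $\gamma_+$, $\gamma_-$ and $b_{11}$ are all positive.

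The closure therefore does not depend on which universal node kernel is used. The table gives examples, with $L=A_{11}+A_{22}-A_{12}-A_{21}$. In every row $F(0)=b_{12}=0$.

| $F(A)$ | $\gamma_+$ | $\gamma_-$ | $b_{11}$ | $b_{22}$ | Continuous relations approximated |
|---|---|---|---|---|---|
| $A_{11}A_{22}$ | 1 | 1 | 1 | 0 | all |
| $A_{11}A_{22}-A_{12}A_{21}$ | 0 | 2 | 0 | 0 | antisymmetric |
| $A_{11}A_{22}+A_{12}A_{21}$ | 2 | 0 | 2 | 0 | symmetric |
| $L$ (ranking) | 0 | 0 | 0 | 4 | $f(v)-f(v')$ |
| $L^2$ (MLPK) | 4 | 0 | 0 | 0 | symmetric with zero diagonal |
| $L^3$ | 0 | 12 | 0 | 4 | antisymmetric |

The first three rows are the three approximation theorems of [18]. As a further example, the feature map $(2\phi(v)+\phi(v'))^{\otimes3}$ has $(\gamma_+,\gamma_-,b_{11})=(108,12,729)$, so it gives a universal kernel.

### 3.3 Relations between more than two objects

Rules, cross rules and linear identities are defined for $m$-tuples in the same way, with $\Gamma$ of size $2m$ and $A$ of size $m$. Write $\Delta_Y\Psi(X)=\Psi(X+Y)-\Psi(X)$. A rule is *$k$-regular* if for each $R$ there is a $C_R$ with
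$$\|\Delta_{Y_1}\cdots\Delta_{Y_l}\Psi(X)\|\le C_R\|Y_1\|\cdots\|Y_l\|\tag{1}$$
whenever $1\le l\le k$ and $\|X\|,\|Y_i\|\le R$. Thus 1-regular means Lipschitz.

A rule that is $C^{2k}$ on a neighbourhood of its domain is $k$-regular. Indeed, the squared left side of (1) is a $2l$-fold difference of $(X,X')\mapsto F(\Gamma(X,X'))$, with increments $(Y_i,0)$ and $(0,Y_i)$. The derivatives of this function up to order $2k$ are bounded on bounded sets.

**Theorem 3.4.**

(i) Theorem 3.2 holds for $m$-regular rules on $m$-tuples, with $V^m$ in place of $V^2$ and $2m$ nodes in (b).

(ii) Every cross rule on $m$-tuples satisfies these equivalent conditions for the following $\Sigma$. Take $K$ to be the identity matrix on $m+1$ nodes, and use the null vectors of the matrix $K_F$ as coefficients of identities.

## 4 Relationships with transitivity

Waegeman et al. relate edge kernels to transitivity properties from fuzzy set theory. Theorem 3.3 shows how little of this structure a cross rule can enforce. If a nonzero cross rule produces only antisymmetric relations, its closure is either the set of continuous ranking representable relations $f(v)-f(v')$ or the set of all continuous antisymmetric relations. No intermediate class occurs.

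The MLPK approximates every continuous symmetric relation with zero diagonal, including those that are negative or violate the triangle inequality. The Euclidean representability in [18, Proposition 4.6] is therefore due to the positive semidefiniteness assumed there of the parameter matrix. The kernel alone does not enforce it.

A rule that is not a cross rule gives a stronger form of this approximation. Put $z=\phi(v)-\phi(v')$. The feature map $z\otimes z/\|z\|$, extended by zero, defines a Lipschitz rule by estimate (7) below with $\theta(r)=r$. Its RKHS consists of the MLPK functions divided by $\|z\|$, so on four nodes it is again the space of symmetric relations with zero diagonal. Now let $K$ be universal on a compact metric space, and let $t$ be continuous and symmetric with zero diagonal. Theorem 3.2 gives, for each $\epsilon>0$, an MLPK function $h$ with
$$\big|h(v,v')-t(v,v')\|z\|\big|\le\epsilon\|z\|\qquad\text{for all }v,v'.$$

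## 5 Relationships with other universality results

Universality of product kernels on compact spaces was also proved by Blanchard et al. [5]. Szabó and Sriperumbudur [16] treat any finite number of factors on locally compact Polish spaces. They also show that the factors must be universal, a converse that fails for general rules. Chau et al. [6] treat the reciprocal Kronecker kernel on locally compact spaces. Pahikkala et al. [14] study what a given edge kernel can approximate after symmetrization or antisymmetrization. For Taylor-type and radial kernels on Hilbert spaces, see [7, 8, 20].

These results concern particular families of kernels. We claim no novelty for the Kronecker rules themselves or for those families. What is new, to our knowledge, is the criterion over all Lipschitz rules, its sharpness, and the determination of the closures.

Several ingredients are borrowed. The tensor decomposition is the Kirillov–Olshanski theorem [13]. Enlarging the class of test functions one factor at a time is the idea used for product kernels by Lyons [12, Lemma 3.8] and in [16]. Lemma A.4 is the anchored decomposition [11]. The power series in Lemma A.7 is of the type found by Schoenberg [15] and extended to operator algebras in [1, 2, 3]; we derive the form we need. On finite sets, classes defined by linear identities are representations of the category of finite sets, for which see [19].

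## 6 Conclusion

Whether a Lipschitz construction of edge kernels preserves universality is decided on four nodes, both for arbitrary relations and under linear constraints. For cross rules, universality reduces to the positivity of three numbers. Like the theorem they extend, these results concern approximation and give no learning rates. The regularity assumption is optimal for pairs. We do not know whether $m$-regularity can be weakened for $m\ge3$.

## Appendix

### A.1 Formal definitions

We work with $m$-tuples and write $[n]=\{1,\dots,n\}$. Measures are finite signed Borel measures. A measure on $V^m$ is *null* if it annihilates $\mathcal H(K_F)$.

A tuple $X\in(\ell^2)^m$ is identified with the operator $\mathbb R^m\to\ell^2$ having its entries as columns. For $e=(v_1,\dots,v_m)$ put $\phi(e)=(\phi(v_1),\dots,\phi(v_m))$. Tensor powers are Hilbert tensor products, and the zeroth power is the scalar field. The factors are called *slots*. To *contract* a slot with a vector is to take the inner product in that factor.

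Two classical results are used.

**Theorem A.1 (Kirillov–Olshanski; see [13, Sections 3–4]).** Give the orthogonal group of real $\ell^2$ the strong operator topology. Every continuous unitary representation of this group on a separable Hilbert space is a direct sum of subrepresentations of the tensor powers $(\ell^2_{\mathbb C})^{\otimes n}$, $n\ge0$.

**Theorem A.2 (Lusin–Souslin; see [10, Theorem 15.1]).** A continuous injection between Polish spaces maps Borel sets to Borel sets.

### A.2 Proofs

**Lemma A.3.** For every rule there are countably many maps $\Phi_j:(\ell^2)^m\to(\ell^2)^{\otimes n_j}$ such that
$$\langle\Psi(X),\Psi(Y)\rangle=\sum_j\langle\Phi_j(X),\Phi_j(Y)\rangle$$
and, for all orthogonal $U$,
$$\Phi_j(UX)=U^{\otimes n_j}\Phi_j(X),\qquad\Phi_j(X)\in(\operatorname{span}X)^{\otimes n_j}.\tag{2}$$

*Proof.* Gram matrices are orthogonally invariant. Hence $\Psi(X)\mapsto\Psi(UX)$ defines an orthogonal representation on the closed span of the range of $\Psi$. Since $\Psi$ is continuous, this space is separable and the representation is continuous.

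Complexify and apply Theorem A.1. The real and imaginary parts of the components of $\Psi$ satisfy the first two assertions.

Finally, let $P$ be the projection onto $\operatorname{span}X$. Let $U$ fix this subspace and act as a bilateral shift on its complement. Then $(U^k)^{\otimes n_j}$ fixes $\Phi_j(X)$ and converges weakly to $P^{\otimes n_j}$. So $\Phi_j(X)=P^{\otimes n_j}\Phi_j(X)$. ∎

Each $\Phi_j$ inherits from $\Psi$ continuity, boundedness on bounded sets, and any estimate (1). A measure $\mu$ is null exactly when $\int\Phi_j(\phi(e))\,d\mu(e)=0$ for all $j$.

**Lemma A.4.** Let $W$ be finite. Every measure on $W^m$ is a linear combination of its images under maps $W\to W$ with at most $m+1$ values, applied to each coordinate. Consequently, a relation satisfies $\Sigma$ if its restrictions to all sets of at most $m+1$ nodes do.

*Proof.* Fix $o\in W$. Let $\kappa_T$ fix $T\subseteq W\setminus\{o\}$ and send all other nodes to $o$. Then
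$$\mu=\sum_{S\subseteq W\setminus\{o\},\ |S|\le m}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}(\kappa_T)_*\mu.$$
It suffices to check this for $\mu=\delta_e$. The inner sum vanishes unless every node of $S$ occurs in $e$, and the remaining terms add up to $\delta_e$ by Möbius inversion. For the last assertion, apply the formula to the coefficient array of an identity. ∎

In the next two lemmas, $K$ is a bounded continuous ISPD kernel on a Polish space $V$, and $\Phi$ is one of the $\Phi_j$, of degree $n\ge1$. The vectors $\phi(v)$, $v\in V$, are linearly independent. So for $f:V\to\mathbb R$ and $e\in V^m$ there is a unique $f_e\in\operatorname{span}\phi(e)$ with $\langle f_e,\phi(v)\rangle=f(v)$ at the nodes $v$ of $e$. Put
$$\lambda_e(f_1,\dots,f_n)=\big\langle\Phi(\phi(e)),(f_1)_e\otimes\cdots\otimes(f_n)_e\big\rangle.$$
For Borel $f_i$ this is Borel in $e$, as one sees by inverting the Gram matrix separately for each pattern of equalities among the nodes.

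The norm of $f_e$ can blow up when nodes approach each other. Regularity compensates for this.

**Lemma A.5.** If $F$ is $k$-regular, there is a constant $C$ such that, for every nonempty set $I$ of at most $k$ slots,
$$|\lambda_e(f_1,\dots,f_n)|\le C\prod_{i\in I}\max_{v\in e}|f_i(v)|\prod_{i\notin I}\|(f_i)_e\|.$$

*Proof.* Take a singular value decomposition $X=\phi(e)=\sum_a\sigma_au_aw_a^T$ with $\sigma_a>0$. Then
$$f_e=\sum_a\sigma_a^{-1}\big\langle w_a,(f(v_1),\dots,f(v_m))\big\rangle u_a.$$
It therefore suffices to show that contracting each slot $i\in I$ of $\Phi(X)$ with some $u_{a(i)}$ gives a tensor of norm at most $C_R\prod_{i\in I}\sigma_{a(i)}$, where $R=\sup_e\|\phi(e)\|$.

Let $k_a$ be the number of $i\in I$ with $a(i)=a$. Since $\ell^2$ is infinite-dimensional, we can choose orthonormal vectors $\xi_i$, $i\in I$, that are orthogonal to every $u_a$ with $k_a=0$ and satisfy $u_a=k_a^{-1/2}\sum_{a(i)=a}\xi_i$ when $k_a>0$. Put
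$$Y_i=k_{a(i)}^{-1/2}\sigma_{a(i)}\,\xi_iw_{a(i)}^T,\qquad X_0=X-\sum_{i\in I}Y_i.$$

If $I'\subseteq I$ omits $i$, the range of $X_0+\sum_{l\in I'}Y_l$ is orthogonal to $\xi_i$. By (2), the value of $\Phi$ there vanishes on contraction with $\xi_i$. Hence $\Phi(X)$ and $(\prod_{i\in I}\Delta_{Y_i})\Phi(X_0)$ have the same contraction with $(\xi_i)_{i\in I}$. By (1), its norm is at most $C_R\prod_ik_{a(i)}^{-1/2}\sigma_{a(i)}$.

The projection of $\xi_i$ onto $\operatorname{span}X$ is $k_{a(i)}^{-1/2}u_{a(i)}$. Using (2) again gives the required bound. ∎

Let $d(v,v')$ be the sine of the angle between the lines spanned by $\phi(v)$ and $\phi(v')$. It equals the operator norm distance between the projections onto these lines, so it is a bounded, continuous, separable metric on $V$. By Theorem A.2, applied to the map into its completion, $d$ generates the Borel sets of $V$.

Let $\phi_k$ be the coordinate functions of $\phi$. Let $\mathcal Z$ be the set of products $a\phi_k$ with $a$ a $d$-Lipschitz function.

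**Lemma A.6.** Suppose that $F$ is $m$-regular, or that $m=2$ and $F$ is Lipschitz. Let $f_1,\dots,f_n\in\mathcal Z$, of which at most $m$ are not coordinate functions. Then $\lambda_e(f_1,\dots,f_n)$ is bounded in $e$, and its integral against every null measure $\mu$ is zero.

*Proof.* The vector $(\phi_k)_e$ is the projection of the $k$-th unit vector onto $\operatorname{span}\phi(e)$, so it has norm at most one. If all $f_i$ are coordinate functions, $\lambda_e$ is a coordinate of $\Phi(\phi(e))$, and the claim holds.

We induct on the number of $f_i$ that are not coordinate functions. Say $f_1$ is one of them. We first show that there is a $C$ with
$$|\lambda_e(f,f_2,\dots,f_n)|\le C\max_{v\in e}|f(v)|\qquad\text{for all }f\text{ and }e.\tag{3}$$
For an $m$-regular rule, apply Lemma A.5 to the slots that do not hold coordinate functions.

For $m=2$, apply it with $I=\{1\}$. It is then enough to bound $\|(a\phi_k)_e\|$. On the diagonal this is at most $\|a\|_\infty$. For $e=(v,v')$ with $v\ne v'$, let $y\in\operatorname{span}\phi(e)$ satisfy $\langle y,\phi(v)\rangle=0$ and $\langle y,\phi(v')\rangle=1$. Then
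$$\|y\|=\frac1{\|\phi(v')\|\,d(v,v')},\qquad(a\phi_k)_e=a(v)(\phi_k)_e+(a(v')-a(v))\,\phi_k(v')\,y.$$
So $\|(a\phi_k)_e\|\le\|a\|_\infty+\operatorname{Lip}(a)$, which proves (3).

By (3), $\lambda_e(f,f_2,\dots,f_n)=\sum_ib_i(e)f(v_i)$ with bounded Borel functions $b_i$. Its $\mu$-integral is therefore $\int f\,d\nu$ for a finite measure $\nu$ on $V$. By induction, $\nu$ annihilates every $\phi_k$. Since $K$ is ISPD, $\nu=0$. Now take $f=f_1$. ∎

**Proof of Theorems 2.2, 3.2 and 3.4(i).** Each of (a) and (c) implies (b), by taking $V$ finite.

Assume (b). The classes $\mathcal C_\Sigma$ are preserved under composition with arbitrary maps of node sets. Hence (b) also holds on fewer than $2m$ nodes: extend the kernel matrix by an identity block, extend relations through a retraction, and use that restricting an RKHS gives the RKHS of the restricted kernel.

Let $V$ and $K$ be as in (c). Since $m+1\le2m$, Lemma A.4 gives $\mathcal H(K_F)\subseteq\mathcal C_\Sigma(V)$. Write $\mu\equiv\mu'$ if two measures have the same integral on every bounded Borel member of $\mathcal C_\Sigma(V)$. Members of $\mathcal H(K_F)$ are bounded and continuous, so a measure equivalent to a null measure is null. We shall show that
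$$\text{every null measure }\mu\text{ satisfies }\mu\equiv0.\tag{4}$$
Both (a) and (c) then follow from the Hahn–Banach theorem, because the continuous functionals on the spaces involved are given by finite measures.

Fix $o\in V$. The *rank* of a tuple is the number of its distinct nodes other than $o$. We prove (4) for measures concentrated on tuples of rank at most $r$, by induction on $r\le m$. For $r=0$ this is (b) on one node. Let $r\ge1$.

*Step 1: the tuples of rank $r$.* Let $\Omega$ be the set of $r$-tuples $\omega$ of distinct nodes other than $o$, and put $\omega_0=o$. A *pattern* is an element $q\in\{0,\dots,r\}^m$ containing each of $1,\dots,r$. Write $\omega_q=(\omega_{q_1},\dots,\omega_{q_m})$.

The map $\omega\mapsto\omega_q$ is a homeomorphism onto a Borel set. Let $\mu_q$ be the pullback of the restriction of $\mu$ to that set. Put $\eta=\sum_q|\mu_q|$, and write $\mu_q=w_q\eta$ with Borel functions $|w_q|\le1$. Each tuple of rank $r$ equals $\omega_q$ for exactly $r!$ pairs $(\omega,q)$. Hence, for bounded Borel $t$,
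$$r!\int_{\operatorname{rank}e=r}t\,d\mu=\int_\Omega\sum_qw_q(\omega)\,t(\omega_q)\,d\eta(\omega).\tag{5}$$

*Step 2: localization.* Put $T_j(\omega)=\sum_qw_q(\omega)\Phi_j(\phi(\omega_q))$. By (2), it has a unique expansion in the tensors $\phi(\omega_{s_1})\otimes\cdots\otimes\phi(\omega_{s_{n_j}})$, indexed by words $s$ in the letters $0,\dots,r$. We claim:

(∗) For $\eta$-almost every $\omega$ and all $j$, every word containing all of $1,\dots,r$ has coefficient zero in $T_j(\omega)$.

Fix $j$ with $n_j\ge r$, distinct slots $i_1,\dots,i_r$, and a coordinate function in each other slot. Take $f_1,\dots,f_r\in\mathcal Z$ such that the sets $B_l=\{f_l\ne0\}$ are disjoint and omit $o$. Place $a_lf_l$ in slot $i_l$, where the $a_l$ are arbitrary $d$-Lipschitz functions.

Then $\lambda_e$ vanishes unless $e$ has a node in each $B_l$. Such a tuple, if it has rank at most $r$, equals $\omega_q$ for exactly one pattern $q$ and one $\omega\in B=B_1\times\cdots\times B_r$. Lemma A.6 gives
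$$0=\int\lambda_e\,d\mu(e)=\int_B\prod_{l=1}^ra_l(\omega_l)f_l(\omega_l)\ \zeta(\omega)\,d\eta(\omega).$$
Here $\zeta(\omega)$ is the contraction of $T_j(\omega)$ with $y_l$ in slot $i_l$ and the chosen unit vectors elsewhere, and $y_0,\dots,y_r$ is the basis dual to $\phi(\omega_0),\dots,\phi(\omega_r)$ in their span.

The function $\zeta\prod_lf_l(\omega_l)$ is bounded on $B$ by the same lemma. The products $\prod_la_l(\omega_l)$ form a multiplicative family that contains the constants and generates the Borel sets of $V^r$. They therefore determine finite measures, and $\zeta=0$ almost everywhere on $B$.

Countably many such boxes $B$ cover $\Omega$: use the functions $\phi_k\cdot(\rho-d(c,\cdot))_+$, with $\rho$ rational and $c$ in a countable dense set. There are also only countably many choices of $j$, slots and coordinates. This proves (∗).

*Step 3: a null measure on at most $2m$ nodes.* Fix $\omega$ satisfying (∗). The Gram matrix $G$ of $\phi(\omega_0),\dots,\phi(\omega_r)$ is nonsingular. For small $\epsilon>0$, choose $z_0,\dots,z_r\in\ell^2$ with Gram matrix $G-\epsilon I$. Choose orthonormal vectors $\xi_0,\xi_1^\pm,\dots,\xi_r^\pm$ orthogonal to them, and put
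$$x_0=z_0+\sqrt\epsilon\,\xi_0,\qquad x_l^\pm=z_l+\sqrt\epsilon\,\xi_l^\pm.$$
These $2r+1$ vectors are linearly independent. For each $\sigma\in\{\pm1\}^r$, the tuple $x^\sigma=(x_0,x_1^{\sigma_1},\dots,x_r^{\sigma_r})$ has Gram matrix $G$. It is thus the image of $(\phi(\omega_0),\dots,\phi(\omega_r))$ under an orthogonal map $U_\sigma$.

Regard these vectors as nodes, with the linear kernel, and define
$$\nu=\sum_\sigma\sigma_1\cdots\sigma_r\sum_qw_q(\omega)\,\delta_{x^\sigma_q}.$$
By (2),
$$\int\Phi_j\,d\nu=\sum_\sigma\sigma_1\cdots\sigma_r\,U_\sigma^{\otimes n_j}T_j(\omega).$$
By (∗), each word occurring in $T_j(\omega)$ omits some $l\in[r]$, so its contribution cancels in the sum over $\sigma_l$. Thus $\nu$ is null.

If $r<m$, then $\nu$ uses at most $2m-1$ nodes. If $r=m$, no pattern contains $0$, and $\nu$ uses at most $2m$ nodes. By (b), $\nu$ annihilates every relation on these nodes that satisfies $\Sigma$.

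*Step 4: lowering the rank.* Let $t\in\mathcal C_\Sigma(V)$ be bounded and Borel. Compose it with the map $x_l^+\mapsto\omega_l$, $x_l^-\mapsto o$, $x_0\mapsto o$. Step 3 gives
$$\sum_{S\subseteq[r]}(-1)^{r-|S|}\sum_qw_q(\omega)\,t(\omega^S_q)=0,\tag{6}$$
where $\omega^S$ is obtained by replacing $\omega_l$ with $o$ for $l\notin S$.

Integrate (6) against $\eta$. By (5), the term $S=[r]$ gives $r!$ times the integral of $t$ against the rank-$r$ part of $\mu$. Each other term integrates $t$ against a finite measure that does not depend on $t$ and is concentrated on ranks below $r$.

Hence $\mu\equiv\mu'$ for some $\mu'$ concentrated on ranks below $r$. This measure is null, so $\mu'\equiv0$ by induction. This proves (4). ∎

**Proof of Theorem 2.3.** (i) Use the feature map
$$(x,x')\mapsto\big(x,\ x\otimes x'-x'\otimes x,\ \|x-x'\|^2x\big).$$
Let $\mu$ be null for a strictly positive definite kernel on three nodes. The second component makes $\mu$ symmetric. By the third, the weights $\mu(v,v')\|\phi(v)-\phi(v')\|^2$ on the sides of the triangle sum to zero at each vertex, so they all vanish. The first component then makes the diagonal of $\mu$ vanish.

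On four nodes with $K=I$, the symmetric measure with alternating weights $\pm1$ along a four-cycle is null.

(ii) Put $\Theta(z)=\theta(\|z\|)\,z\otimes z/\|z\|^2$ and $\Theta(0)=0$. Use the feature map
$$(x,x')\mapsto\big(x,\ x\otimes x'-x'\otimes x,\ \Theta(x-x')\big).$$
Its inner products are continuous functions of $\Gamma$, so it defines a rule.

This rule satisfies (b). A null measure on finitely many nodes is symmetric by the second component. The coefficient of $\phi(v)\otimes\phi(v')$ in the third then gives $\mu(v,v')=0$ for $v\ne v'$. The first removes the diagonal.

For the modulus of continuity, let $\|z\|\ge\|z'\|>0$ and $\delta=\|z-z'\|$. The corresponding unit vectors differ by at most $\min(2,\delta/\|z'\|)$. Since $\theta$ is subadditive and $\theta(r)/r$ is nonincreasing,
$$\|\Theta(z)-\Theta(z')\|\le\theta(\delta)+2\theta(\|z'\|)\min(2,\delta/\|z'\|)\le5\theta(\delta).\tag{7}$$
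The case $z'=0$ is immediate, and the other two components are Lipschitz on bounded sets.

It remains to construct a universal $K$ for which $K_F$ is not universal. Choose $1\ge r_1>r_2>\cdots\to0$ with $\sum_nr_n/\theta(r_n)<\infty$. Then also $\sum_nr_n<\infty$. Let $N=\mathbb N\times\{\pm1\}$. For $j=(n,\sigma)\in N$, put $r_j=r_n$ and $\alpha_j=\sigma/r_n$. On functions with $f(j)=O(r_j)$, the form
$$E(f,g)=\sum_{j\in N}\alpha_jf(j)g(j)$$
converges absolutely.

Define $P_n(n,\sigma)=1$ and $M_n(n,\sigma)=\sigma$, both zero elsewhere. Then
$$E(M_n,M_{n'})=0,\qquad E(P_n,M_{n'})=2\delta_{nn'}/r_n.$$
Take a dense sequence $(g_k)$ of finitely supported functions in $c_0(N)$, and disjoint infinite sets $N_k\subseteq\{k,k+1,\dots\}$. Define successively
$$f_k^0=g_k+\sum_{n\in N_k}r_nP_n,\qquad f_k=f_k^0+\sum_{l\le k}\frac{\beta_{lk}}{|S_{lk}|}\sum_{n\in S_{lk}}M_n.$$
Here $S_{lk}\subseteq N_l$ is a nonempty finite set lying beyond the supports of $g_1,\dots,g_k$. Whatever these sets are,
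$$E(f_l,f_k)=E(f_l,f_k^0)+2\beta_{lk}\quad(l<k),\qquad E(f_k,f_k)=E(f_k^0,f_k^0)+4\beta_{kk}.$$
Choose the $\beta_{lk}$ to make these numbers zero, and then take $|S_{lk}|\ge k|\beta_{lk}|$. Now $E(f_l,f_k)=0$ for all $l,k$, and $\|f_k-g_k\|_\infty\le r_k+1/k$. So $(f_k)$ is dense in $c_0(N)$.

Let $V=N\cup\{\infty\}$ be the one-point compactification. Choose $\epsilon_k>0$ so small that $z_j=(\epsilon_kf_k(j))_k$ satisfies $\|z_j\|\le r_j$ for all $j$. Put $z_\infty=0$ and $\phi(v)=(1,z_v)$. The resulting kernel is continuous, and its RKHS contains the constants and all $f_k$. It is therefore universal, and in particular $z_j\ne0$ for $j\in N$. By construction,
$$\sum_j\alpha_j\,z_j\otimes z_j=0.$$

Put $w_j=\alpha_j\|z_j\|^2/\theta(\|z_j\|)$. Then $0<|w_j|\le r_j/\theta(r_j)$, so
$$\mu=\sum_jw_j\big(\delta_{(j,\infty)}+\delta_{(\infty,j)}-\delta_{(j,j)}-\delta_{(\infty,\infty)}\big)$$
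is a nonzero finite measure. It has zero marginals and is symmetric, so it annihilates the first two components of the feature map. The third integrates to $2\sum_j\alpha_jz_j\otimes z_j=0$. Thus $\mu$ is null, and $K_F$ is not universal. ∎

**Lemma A.7.** Every cross rule has an expansion
$$F(A)=\sum_j\langle c_j,A^{\otimes n_j}c_j\rangle,\qquad c_j\in(\mathbb R^m)^{\otimes n_j},\tag{8}$$
with $\sum_j\|c_j\|^2R^{n_j}<\infty$ for all $R>0$. In particular, it is $k$-regular for every $k$.

*Proof.* Fix $R>0$. The tuples with $X^TX=RI$ form one orbit of the orthogonal group. By (2), $\Phi_j(X)=X^{\otimes n_j}c_j$ on this orbit, with $c_j$ depending only on $R$. Every $A$ of operator norm at most $R$ equals $X^TY$ for two such tuples. So (8) holds for these $A$, and $\sum_j\|c_j\|^2R^{n_j}=F(RI)$.

The terms with $n_j=n$ add up to the $n$-th Taylor coefficient of $u\mapsto F(uA)$ at zero, which does not depend on $R$. Hence the expansion obtained for $R=1$ has the stated properties for all $A$ and $R$. It converges locally uniformly on complex matrices, so $F$ is smooth. ∎

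Thus $K_F$ has the features $\phi(e)^{\otimes n_j}c_j$. If $V$ is finite and $K$ is strictly positive definite, $\mathcal H(K_F)$ is consequently spanned by the functions
$$t(v_1,\dots,v_m)=\sum_{s\in[m]^{n_j}}c_{j,s}\,G(v_{s_1},\dots,v_{s_{n_j}}),\qquad G:V^{n_j}\to\mathbb R\text{ arbitrary}.\tag{9}$$

**Proof of Theorem 3.3.** The three conditions are linear identities. By Theorem 3.2 and Lemma A.7, it suffices to show that they describe the span of (9) on a finite set.

Call a word in the letters $1,2$ *mixed* if both occur, and let $\bar s$ be $s$ with the letters exchanged. For $n_j\ge1$, put
$$\alpha_j=\sum_sc_{j,s},\qquad\beta_j=c_{j,1\cdots1}-c_{j,2\cdots2}.$$
Substitution in (8) gives
$$\gamma_\pm=\tfrac12\sum_j\sum_{s\text{ mixed}}(c_{j,s}\pm c_{j,\bar s})^2,\qquad b_{11}=\sum_j\alpha_j^2,\qquad b_{12}=\sum_j\alpha_j\beta_j,\qquad b_{22}=\sum_j\beta_j^2.$$

The terms with $n_j=0$ contribute the constants exactly when $F(0)>0$. For $n_j\ge1$, split $G$ according to the number of distinct nodes in its argument. Tuples with three or more distinct nodes contribute nothing to (9).

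The indicator of a tuple with exactly two distinct nodes $u,u'$, arranged according to $s$, contributes
$$c_{j,s}\mathbf 1_{(u,u')}+c_{j,\bar s}\mathbf 1_{(u',u)}.$$
Exchange $u$ and $u'$, and take the sum and the difference. These contributions span the sum of two spaces. The first consists of all symmetric relations with zero diagonal if $\gamma_+>0$, and is zero otherwise. The second consists of all antisymmetric relations if $\gamma_->0$, and is zero otherwise.

Finally, let $G$ be supported on constant tuples, with $G(v,\dots,v)=2f(v)$. The resulting relation has
$$g=\alpha_jf,\qquad t_A(v,v')=\beta_j(f(v)-f(v')).$$
Off the diagonal, $t_S(v,v')=-(f(v)+f(v'))\sum_{s\text{ mixed}}c_{j,s}$, which vanishes when $\gamma_+=0$. This gives conditions 1 and 2.

For condition 3, note that $b_{22}-\tau^2b_{11}=\sum_j(\beta_j-\tau\alpha_j)^2$. If this number is zero, all contributions of constant tuples satisfy $t_A(v,v')=\tau(g(v)-g(v'))$. Otherwise $(0,1)$ lies in the span of the vectors $(\alpha_j,\beta_j)$. Then every $t_A(v,v')=f(v)-f(v')$ occurs, independently of $g$, and these are exactly the solutions of the first identity in condition 3.

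For the last assertion, $\gamma_\pm$ and $b_{11}$ are nonnegative. When one of them vanishes and $|V|\ge3$, the corresponding condition excludes some continuous relation. ∎

**Proof of Theorem 3.4(ii).** The span of (9) does not depend on $K$ and is preserved under composition with maps between finite node sets. Dually, images of null measures under such maps are null. Hence every function in the span satisfies $\Sigma$.

Conversely, by Lemma A.4, every null measure on a finite set is a linear combination of null measures that use at most $m+1$ nodes. A relation satisfying $\Sigma$ is therefore annihilated by all null measures, and so lies in $\mathcal H(K_F)$. This is condition (b), and part (i) applies by Lemma A.7. ∎
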